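# CENTERED RESIDUALS: A SHORT PROOF AND A CORRECTION OF THE RESLOPE REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RESLOPE (Daumé, Langford & Sharaf, 2018) reduces reinforcement learning with one terminal loss to contextual bandits. Its main theorem says that, with realizable costs and a no-regret bandit oracle, the learned policy asymptotically matches a reference policy. We prove the regret inequality for every oracle, with an explicit error term, using one cancellation and one telescoping sum. The error vanishes when the oracle's cost estimates are centered on the reference policy, which one subtraction ensures. The original claim that it vanishes for arbitrary cost estimates is false: we give a two-step counterexample in which every prediction is exact.

## 1 INTRODUCTION

A learner that is scored only at the end of an episode must work out which of its decisions earned the score. RESLOPE, introduced by Daumé, Langford & Sharaf (2018, henceforth DLS), charges a decision the final loss minus the predicted costs of all other decisions. It then passes this *residual* to a contextual bandit oracle.

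Theorem 1 of DLS asserts that, after $N$ episodes with reference roll-outs, the average policy $\bar\pi$ satisfies

$$\mathrm{Regret}(\bar\pi)\le \mathrm{Regret}(\pi^{\rm ref})+\tfrac1N\,\epsilon_{\rm CB}(N)+\epsilon_{\rm approx},$$

where $\epsilon_{\rm CB}(N)$ is the oracle's regret. It also asserts that $\epsilon_{\rm approx}\to0$ if the oracle is no-regret and the costs are realizable. The argument treats the cost predictors as players in a game, converts external regret to internal regret, and invokes a convergence theorem for repeated games.

We give a proof that needs none of these steps (§3.3). Bandit regret depends only on cost differences between actions at the same state. Predictions about the past cancel from those differences, and centered predictions about the future have mean zero. So the predictions never have to converge.

**We do not prove the second assertion as printed, because it is false** (§3.4). We prove it when the cost estimates are centered, exactly or asymptotically. The proof in DLS treats these estimates as advantages, and advantages are centered. The estimates of any oracle can be centered without changing the rest of RESLOPE or restricting the environment (§3.2).

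## 2 PROBLEM FORMULATION AND BACKGROUND

We work in a finite Markov decision process with $H$ decisions per episode, padding shorter episodes. A loss $L$ is revealed after the last decision. Each state includes the time step and the trajectory so far, so policies may depend on history.

Let $J(\pi)$ be the expected loss of $\pi$, and let $\mathrm{Regret}(\pi)=J(\pi)-J(\pi^*)$ for a fixed best policy $\pi^*$. Let $d^h_\pi$ be the distribution of the state at step $h$ under $\pi$. Let $Q^\pi(s,a)$ be the expected loss of taking $a$ at $s$ and then following $\pi$. We abbreviate $Q=Q^{\pi^{\rm ref}}$ and write $f(s,\pi)=\mathbb E_{a\sim\pi(s)}f(s,a)$ for any function $f$.

### 2.1 RESIDUAL LOSS PREDICTION

At the start of episode $n$, the oracle holds a policy $\pi_n$ and a cost estimator $c_n(s,a)$, called CB.COST in DLS. Single-deviation RESLOPE with parameter $\beta\in[0,1]$ proceeds as follows.

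1. Draw a step $h$ uniformly from $\{1,\dots,H\}$. Independently, set $\rho_n=\pi^{\rm ref}$ with probability $\beta$, and $\rho_n=\pi_n$ otherwise.
2. Follow $\pi_n$ for $h-1$ steps, reaching a state $x_n$. Let the oracle choose the action there, and finish the episode with $\rho_n$.
3. Report the residual $L-\sum_{j\ne h}c_n(s_j,a_j)$ to the oracle as the cost of its action.

The output $\bar\pi$ draws one of $\pi_1,\dots,\pi_N$ uniformly and follows it for a whole episode. (Averaging the updated policies $\pi_2,\dots,\pi_{N+1}$ instead changes $J(\bar\pi)$ by $O(1/N)$.) We write $\mathbb E$ for expectation over training, and $\mathbb E_n$ for expectation given everything before episode $n$.

### 2.2 CONTEXTUAL BANDITS AND REALIZABILITY

Let $r_n(s,a)$ be the mean residual in episode $n$ if the deviation takes action $a$ at $s$. As in DLS, the oracle's regret compares its sequence of policies with a class $\Pi$. We let $\epsilon_{\rm CB}(N)\ge0$ be any bound

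$$\mathbb E\,\sup_{\pi\in\Pi}\sum_{n=1}^N\big[r_n(x_n,\pi_n)-r_n(x_n,\pi)\big]\le\epsilon_{\rm CB}(N). \tag{1}$$

The oracle is *no-regret* if we can take $\epsilon_{\rm CB}(N)=o(N)$.

We use only one consequence of realizability:

**(R)** Some $\pi^\circ\in\Pi$ satisfies $Q(s,\pi^\circ)\le Q(s,\pi^{\rm ref})$ at every state $s$.

Suppose $\Pi$ contains the greedy policies of a class of cost functions. If that class contains $Q$, or $Q$ minus any function of the state, then the corresponding greedy policy satisfies (R). This covers realizability of the advantages $Q(s,a)-Q(s,\pi^{\rm ref})$. By (2) below, it also covers realizability of the mean residuals when the estimates are centered. Finally, (R) holds whenever $\pi^{\rm ref}\in\Pi$.

## 3 PROPOSED APPROACH

Suppose two restaurants serve the same meal. The first charges 50 for the food and nothing for service. The second charges nothing for the food and 100 for service. A diner who predicts each service charge perfectly, deducts it from the bill and compares the remainders will choose the second restaurant. The deduction has removed a consequence of the choice being evaluated. Deducting money spent *before* the choice would have been harmless, however badly it was estimated.

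### 3.1 KEY IDEA: SEPARATING THE PAST FROM THE FUTURE

Let $\beta=1$, and let $s$ be a state at step $h$. Split the predictions that RESLOPE subtracts into

$$P_n(s)=\sum_{j<h}c_n(s_j,a_j),\qquad F_n(s,a)=\mathbb E_n\Big[\sum_{j>h}c_n(s_j,a_j)\ \Big|\ s_h=s,\ a_h=a,\ \text{then }\pi^{\rm ref}\Big].$$

The first sum is a function of $s$ because $s$ records the trajectory. Taking the mean of the residual gives

$$r_n(s,a)=Q(s,a)-P_n(s)-F_n(s,a). \tag{2}$$

Only $F_n$ can distort a comparison between two actions.

### 3.2 CENTERING THE ORACLE

Call $c_n$ *centered* if $c_n(s,\pi^{\rm ref})=0$ for all $s$. Any estimator $\tilde c_n$ can be centered by having CB.COST return

$$c_n(s,a)=\tilde c_n(s,a)-\tilde c_n(s,\pi^{\rm ref}). \tag{3}$$

This requires no extra episodes and leaves the oracle's exploration and update rules alone. Bounded estimates remain bounded. Hence an oracle with bounded estimates that is no-regret against adaptively chosen contexts and bounded costs remains no-regret.

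### 3.3 THEORETICAL ANALYSIS

We begin with reference roll-outs, the setting of the main theorem of DLS.

**Theorem 1.** *Let $\beta=1$ and assume (R). For every contextual bandit oracle,*

$$\mathbb E\,\mathrm{Regret}(\bar\pi)\le\mathrm{Regret}(\pi^{\rm ref})+\tfrac1N\,\epsilon_{\rm CB}(N)+\epsilon_{\rm approx},$$

*where*

$$\epsilon_{\rm approx}=\frac{H-1}{N}\,\epsilon_{\rm CB}(N)+B_N,\qquad B_N=\frac HN\sum_{n=1}^N\mathbb E\big[F_n(x_n,\pi_n)-F_n(x_n,\pi^\circ)\big].$$

*Moreover, with $\delta_n=\max_s|c_n(s,\pi^{\rm ref})|$,*

$$|B_N|\le \frac{H(H-1)}N\sum_{n=1}^N\mathbb E\,\delta_n. \tag{4}$$

*Thus $\epsilon_{\rm approx}\to0$ for every no-regret oracle whose estimates are centered, or more generally satisfy $\frac1N\sum_n\mathbb E\,\delta_n\to0$.*

The proof is in Appendix A. Since advantages are centered, $\delta_n$ is at most the uniform distance from $c_n$ to the advantage function. So if realizability in DLS is read as assuming that this distance vanishes on average, Theorem 1 gives their statement without the modification (3). With (3), the estimates need not be accurate at all.

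The same cancellation handles mixed roll-outs, the setting of Theorem 2 of DLS. Define

$$G_h(\pi)=\frac1N\sum_n\mathbb E_{s\sim d^h_{\pi_n}}Q^{\pi_n}(s,\pi),\qquad G^{\rm ref}_h(\pi)=\frac1N\sum_n\mathbb E_{s\sim d^h_{\pi_n}}Q(s,\pi).$$

Here $G_h(\pi)$ is the loss of $\bar\pi$ when $\pi$ makes its $h$th decision. Put $G_h^*=\min_{\pi\in\Pi}G_h(\pi)$. The combined regret and the approximation error of the class are

$$\mathrm{Regret}_\beta(\bar\pi)=\beta\big[J(\bar\pi)-J(\pi^{\rm ref})\big]+(1-\beta)\sum_h\big[J(\bar\pi)-G_h^*\big],$$

$$\epsilon_{\rm class}=\min_{\pi\in\Pi}\sum_h\Big(\beta\big[G^{\rm ref}_h(\pi)-G^{\rm ref}_h(\pi^{\rm ref})\big]+(1-\beta)\big[G_h(\pi)-G_h^*\big]\Big).$$

**Theorem 2.** *Let $\beta\in[0,1]$, let $\Pi$ be finite, and let $L\in[0,1]$. Center the estimates on the roll-out policy, using $\rho_n$ in place of $\pi^{\rm ref}$ in (3). Then*

$$\mathbb E\,\mathrm{Regret}_\beta(\bar\pi)\le\frac HN\,\epsilon_{\rm CB}(N)+H\sqrt{\frac{2\ln|\Pi|}{N}}+\mathbb E\,\epsilon_{\rm class}.$$

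The proof is in Appendix B. By its definition, $\epsilon_{\rm class}\le0$ in each of the following cases:

- $\beta=1$ and (R) holds.
- $\beta=0$ and $\Pi$ is closed under using different members at different steps.
- $\beta$ is arbitrary and one member of $\Pi$ is greedy for $Q$ and for every $Q^{\pi_n}$.

DLS do not specify the realizability assumption in their Theorem 2. We make no claim that $\epsilon_{\rm class}$ vanishes in other cases.

### 3.4 UNCENTERED RESIDUAL LOSS PREDICTION

Some condition on the estimates is necessary. The *tabular estimator* predicts the average residual received so far at each state-action pair, or an initial value if there has been none. This is least-squares regression over all functions, so every cost is realizable.

**Theorem 3.** *There is a deterministic problem with $H=2$, losses in $[0,1]$ and an optimal reference policy for which the following holds. Let $\Pi$ contain all policies. Run RESLOPE with $\beta=1$ and any no-regret oracle whose CB.COST is the tabular estimator.*

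*(a) For a suitable initial table, every residual is predicted exactly, yet $\mathbb E J(\bar\pi)-J(\pi^{\rm ref})\to\frac12$.*

*(b) For the all-zero initial table, if the oracle tries the two opening actions in turn in its first two episodes, then $\liminf_N\big[\mathbb E J(\bar\pi)-J(\pi^{\rm ref})\big]\ge\frac18$.*

*Such oracles exist in both cases. Hence no choice of a vanishing $\epsilon_{\rm approx}$ makes Theorem 1 of DLS true for all no-regret oracles.*

The proof, in Appendix C, formalizes the restaurant example.

## 4 RELATED WORK AND DISCUSSION

The closest analysis is that of AggreVaTe (Ross & Bagnell, 2014), on which DLS also build. It bounds the gap to a reference policy by the horizon times an average online regret, plus a class term, and it suggests contextual bandits for exploration. Our telescoping sum is the standard proof of the performance difference lemma used there (Kakade & Langford, 2002; Bagnell et al., 2004). For a deterministic reference policy, centered RESLOPE with $\beta=1$ is bandit AggreVaTe with a history-dependent baseline. The combined regret and the use of a class term in Theorem 2 come from LOLS (Chang et al., 2015).

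Centering is an existing idea. It underlies trajectory-wise control variates (Cheng et al., 2020) and Direct Advantage Estimation (Pan et al., 2022), which uses the subtraction (3). Pan et al. (2026) use it to keep policy gradients unbiased. RUDDER (Arjona-Medina et al., 2019) shows that redistributed rewards give $Q$-values up to a state offset when their expected future sum is zero. It also describes how later states can explain away earlier actions, which is the mechanism behind Theorem 3. Pan et al. (2022) use a two-branch environment of the same shape as ours to show that advantages cannot be learned by bootstrapping.

Our contribution is to use these ideas to replace the game-theoretic argument of DLS, and to show that the unrestricted statement fails. We know of no earlier correction or alternative proof. Our results concern the single-deviation algorithm and do not bear on the experiments in DLS.

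## A PROOF OF THEOREM 1

Fix an episode $n$. Let $J_h$ be the expected loss of following $\pi_n$ for $h$ steps and $\pi^{\rm ref}$ afterwards. Given that the deviation is at step $h$, the means of $Q(x_n,\pi_n)$ and $Q(x_n,\pi^{\rm ref})$ are $J_h$ and $J_{h-1}$. Since $h$ is uniform,

$$J(\pi_n)-J(\pi^{\rm ref})=\sum_{h=1}^H(J_h-J_{h-1})=H\,\mathbb E_n\big[Q(x_n,\pi_n)-Q(x_n,\pi^{\rm ref})\big]. \tag{5}$$

By (R), replacing $Q(x_n,\pi^{\rm ref})$ with $Q(x_n,\pi^\circ)$ cannot decrease the right side. Now substitute $Q=r_n+P_n+F_n$ from (2). The term $P_n(x_n)$ cancels, leaving

$$J(\pi_n)-J(\pi^{\rm ref})\le H\,\mathbb E_n\big[r_n(x_n,\pi_n)-r_n(x_n,\pi^\circ)\big]+H\,\mathbb E_n\big[F_n(x_n,\pi_n)-F_n(x_n,\pi^\circ)\big].$$

Average over $n$, take expectations and apply (1):

$$\mathbb E J(\bar\pi)-J(\pi^{\rm ref})\le\frac HN\,\epsilon_{\rm CB}(N)+B_N.$$

This is the claimed inequality.

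For (4), every action after the deviation is drawn from $\pi^{\rm ref}$. Given $s_j$, the term $c_n(s_j,a_j)$ therefore has mean $c_n(s_j,\pi^{\rm ref})$. So $|F_n|\le(H-h)\delta_n$ at step $h$, and (4) follows because $2(H-h)$ has mean $H-1$. ∎

*Remark.* Suppose the estimates are centered and $\pi^{\rm ref}\in\Pi$ is optimal at every state. Then $\pi^{\rm ref}$ attains the supremum in (1), and by (5) the expected gap is exactly $H/N$ times the oracle's expected regret. So the first term of $\epsilon_{\rm approx}$ cannot be dropped.

## B PROOF OF THEOREM 2

Let $Q_n=\beta Q+(1-\beta)Q^{\pi_n}$. For either value of $\rho_n$, centering makes the future predictions have mean zero, and the past predictions do not depend on the deviation action. Since $\rho_n$ is independent of the roll-in, $r_n-Q_n$ is a function of the state alone. Hence

$$X_n(\pi):=r_n(x_n,\pi_n)-r_n(x_n,\pi)=Q_n(x_n,\pi_n)-Q_n(x_n,\pi)\in[-1,1].$$

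Identity (5) involves only the roll-in, so it holds for every $\beta$. Together with $\mathbb E_nQ^{\pi_n}(x_n,\pi_n)=J(\pi_n)$, it gives

$$\frac HN\sum_n\mathbb E_nX_n(\pi)=\beta\Big[J(\bar\pi)-J(\pi^{\rm ref})-\sum_h\big(G_h^{\rm ref}(\pi)-G_h^{\rm ref}(\pi^{\rm ref})\big)\Big]+(1-\beta)\sum_h\big[J(\bar\pi)-G_h(\pi)\big].$$

The maximum of the right side over $\pi\in\Pi$ is $\mathrm{Regret}_\beta(\bar\pi)-\epsilon_{\rm class}$. Put $M(\pi)=\sum_n[\mathbb E_nX_n(\pi)-X_n(\pi)]$. By (1),

$$\mathbb E\big[\mathrm{Regret}_\beta(\bar\pi)-\epsilon_{\rm class}\big]\le\frac HN\Big(\epsilon_{\rm CB}(N)+\mathbb E\max_{\pi\in\Pi}M(\pi)\Big).$$

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E e^{\lambda(\mathbb EX-X)}\le e^{\lambda^2/2}$ for any random variable $X\in[-1,1]$. Applying it conditionally in each episode gives $\mathbb Ee^{\lambda M(\pi)}\le e^{N\lambda^2/2}$. For $\lambda>0$, Jensen's inequality then yields

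$$\mathbb E\max_{\pi\in\Pi} M(\pi)\le\frac1\lambda\ln\sum_{\pi\in\Pi}\mathbb Ee^{\lambda M(\pi)}\le\frac{\ln|\Pi|}\lambda+\frac{N\lambda}2.$$

The infimum over $\lambda$ is $\sqrt{2N\ln|\Pi|}$. ∎

## C PROOF OF THEOREM 3

The start state $s$ has two actions, $g$ and $b$, leading to states $u_g$ and $u_b$. Each of these has a single action, which ends the episode with loss $\ell_g=\frac12$ or $\ell_b=1$ respectively. The reference policy takes $g$. Let $p_n$ be the probability that $\pi_n$ takes $g$, so that

$$J(\pi_n)-J(\pi^{\rm ref})=\tfrac12(1-p_n). \tag{6}$$

On branch $a$, the residual is $\ell_a-c_n(u_a)$ for a deviation at step 1, and $\ell_a-c_n(s,a)$ for a deviation at step 2. Call the branch *balanced* if $c_n(s,a)+c_n(u_a)=\ell_a$. On a balanced branch each residual equals the current prediction, so neither table entry ever changes again.

**(a)** Start from the table

$$c(s,g)=\tfrac12,\quad c(u_g)=0,\qquad c(s,b)=0,\quad c(u_b)=1. \tag{7}$$

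Both branches are balanced, so all predictions are exact forever. At $s$, the oracle is charged $\frac12$ for $g$ and $0$ for $b$. Each episode deviates at $s$ with probability $\frac12$, so (1) reads $\frac14\sum_n\mathbb Ep_n\le\epsilon_{\rm CB}(N)$. By (6),

$$\frac12\ \ge\ \mathbb EJ(\bar\pi)-J(\pi^{\rm ref})\ \ge\ \frac12-\frac{2\,\epsilon_{\rm CB}(N)}N\ \longrightarrow\ \frac12.$$

**(b)** Start from zero. The first episode on branch $a$ writes $\ell_a$ into the entry for its deviation step, which balances that branch. The table is therefore fixed after two episodes, and $r_n$ equals it for all $n\ge3$.

Let $D$ be the event that the episode on branch $g$ deviated at step 1 and the episode on branch $b$ at step 2. It has probability $\frac14$, and on $D$ the table is (7).

In (1), compare with a greedy policy for the final table. The first two terms are each at least $-1$, and all later terms are nonnegative. Keeping the later terms only on $D$ gives

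$$\frac14\sum_{n=3}^N\mathbb E[\mathbf 1_D\,p_n]\le\epsilon_{\rm CB}(N)+2.$$

By (6),

$$\mathbb EJ(\bar\pi)-J(\pi^{\rm ref})\ge\frac1{2N}\sum_{n=3}^N\mathbb E\big[\mathbf 1_D(1-p_n)\big]\ge\frac{N-2}{8N}-\frac{2\,\epsilon_{\rm CB}(N)+4}{N}\longrightarrow\frac18.$$

**Existence of the oracles.** On any fixed sequence of costs in $[0,1]$ for two actions, Exp3.1 has expected regret $O(\sqrt T)$ after $T$ rounds, for every $T$ (Auer et al., 2002). Run it on the deviations at $s$ and let $\pi_n(s)$ be its current distribution, starting in episode 1 for (a) and episode 3 for (b). From then on the costs are fixed and lie in $[0,1]$, so $\epsilon_{\rm CB}(N)=O(\sqrt N)$. ∎

*Remark.* Case (a) locates the gap in the original argument. The error term in Eq. (13) of DLS is the expected sum, over the non-deviation steps, of advantage minus predicted cost. Over both steps, the expected advantages sum to $J(\pi_n)-\frac12$ and the expected predictions sum to $J(\pi_n)$. Each step is omitted half the time, so that term has mean $-\frac14$ for every $N$. Predicting residuals perfectly does not make the predictions approach the advantages.
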